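# One-Pass Gradient Methods Can Guarantee Exactly Half of the Error Exponent of Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study binary classification in a reproducing kernel Hilbert space. Under a strong low-noise condition, the expected excess classification error is known to decay as $e^{-cT}$ in the sample size $T$, both for regularized empirical risk minimization (ERM) and for stochastic gradient descent. The exponent $c$ determines how many examples are needed, so it is natural to ask what fraction of the exponent of ERM a gradient method can guarantee. We show that the answer is exactly one half. We give a one-pass method that evaluates one subgradient per example and attains half of the large deviation exponent of ERM for every distribution and every convex Lipschitz loss, including the hinge loss. Conversely, no one-pass method that evaluates each example a bounded number of times can guarantee a larger fraction in stochastic convex optimization. For mini-batch methods, the same barrier appears in well-specified logistic regression in the plane. Acceleration, variance reduction and second-order information do not remove it.

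## 1 Introduction

A binary classifier is judged by how close its error is to that of the Bayes classifier. It is usually trained by minimizing a regularized convex surrogate risk. One can store the sample and compute the empirical risk minimizer (ERM), or one can use each example for a gradient step and then discard it. For fluctuations of order $T^{-1/2}$, the second option loses nothing. On smooth problems, averaged stochastic gradient descent (SGD) has the same limiting covariance as ERM (Polyak and Juditsky, 1992), and one-pass variance reduction matches the leading term of its excess risk (Frostig et al., 2015).

When the conditional label probabilities stay away from $1/2$, such fluctuations do not change the predicted labels. Errors come from rare samples, and the expected excess error can decay exponentially. Koltchinskii and Beznosova (2005) and Audibert and Tsybakov (2007) proved this for batch estimators. Pillaud-Vivien et al. (2018) proved it for SGD with the squared loss, and Nitanda and Suzuki (2019) for smooth convex losses. Later work covers random features (Yashima et al., 2021), structured prediction (Cabannes et al., 2021) and ERM with the hinge loss (Cabannes and Vigogna, 2023).

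These results give lower bounds on the exponent and do not say how large it can be. Nitanda and Suzuki point out that comparing SGD with ERM is difficult in this regime. They ask about nondifferentiable losses, about misspecified models, and about what accelerated and variance-reduced methods can achieve. Large deviation analyses of stochastic approximation (Bajović et al., 2023; Hult et al., 2025) describe particular recursions. Van Parys (2026) finds the optimal failure exponent in the worst case over a class of convex problems. We ask how the best gradient method compares with ERM *on the same distribution*.

**Our contribution.** Let $E_*$ be the Kullback–Leibler distance from the data distribution to the nearest distribution whose regularized risk minimizer fails to separate the Bayes classes. This is the large deviation exponent of ERM (Proposition 1). We prove the following.

1. A variant of SGD with one subgradient per example, followed by a majority vote, has exponent at least $E_*/2$ on every distribution (Theorem 1). The loss need not be differentiable and the model need not be well specified.
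2. No method that reads large mini-batches through a bounded number of sums can guarantee more than $E_*/2$, even for well-specified logistic regression in two dimensions (Theorem 2).
3. In the oracle model of stochastic convex optimization, with $D$ evaluations per example, the optimal fraction is $1/2$ for every finite $D$. It becomes $1$ when $D$ tends to infinity, however slowly (Theorem 3).

Thus, as the target error tends to zero, twice the sample size of ERM always suffices and is sometimes necessary. In contrast, the two algorithms analyzed by Nitanda and Suzuki guarantee no positive fraction of $E_*$ (Proposition 5).

**Technical difficulties.** ERM fails only if the whole sample resembles a misleading distribution. SGD can also be misled by the order of the examples. A short run of unusual examples can dominate an average, and a drifting stream can hold the iterates at points that minimize the risk of no distribution. Voting, an idea going back to Nemirovski and Yudin (1983), repairs the first defect but not the second.

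We repair the second by making the gradients collected *near each point* cancel, for every data sequence. The device is deterministic calibration, or defensive forecasting, due to Kakade and Foster (2004) and Vovk et al. (2005). The potential argument behind Proposition 3 is theirs. Our step is to combine it with entropy duality, so that each example processed at a bad iterate incurs the full exponent of ERM.

The lower bounds rest on a rare type of example that tells the learner what to measure. If this type is missing from the first half of the stream, that half is wasted, whereas ERM can return to it.

## 2 Problem Setting

Let $\rho$ be a distribution of $Z=(X,Y)$ on $\mathcal X\times\{-1,1\}$, and let $\sigma(x)=\operatorname{sgn}(2\rho(1|x)-1)$ be the Bayes label. The excess classification error of a classifier $h$ is
$$\mathcal E(h)=\mathbb E\big[\,|2\rho(1|X)-1|\,\mathbf 1\{h(X)\neq\sigma(X)\}\big].$$
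A method that returns $h_T$ from $T$ independent examples has *exponent*
$$\liminf_{T\to\infty}-\frac1T\log\mathbb E[\mathcal E(h_T)].$$

Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of a kernel $k$. For a surrogate loss $l$, put $\ell(g,z)=l(g(x),y)$. Fix $\lambda>0$. For any distribution $Q$, define
$$g_Q=\arg\min_{g\in\mathcal H}\mathbb E_Q[f(g,Z)],\qquad f(g,z)=\ell(g,z)+\frac\lambda2\|g\|^2 .$$
All methods considered here aim at $g_\rho$. The ERM $\hat g_T$ is $g_Q$ for the empirical distribution $Q$. For $W\subset\mathcal H$, let
$$I(W)=\inf\{\mathrm{KL}(Q\|\rho):g_Q\in W\},\qquad \inf\emptyset=\infty .$$
The margin $\operatorname{mar}(g)$ is the essential infimum of $\sigma(x)g(x)$ over the points with $\rho(1|x)\ne1/2$. The sign of a function with positive margin is a Bayes classifier. Our benchmark is
$$E_*=E_*(\rho)=I(\{g:\operatorname{mar}(g)\le0\}).$$

We also consider stochastic convex optimization, where $\mathcal H$ is a Hilbert space and $\ell(\cdot,z)$ is a general convex loss. The definitions of $g_Q$ and $I$ are unchanged.

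## 3 Stochastic Gradient Methods and a Calibrated Variant in RKHS

The examples arrive in $n$ batches of size $b$. Both numbers may depend on $T$, with $n\to\infty$, $nb\le T$ and $nb/T\to1$. A batch is discarded before the next one arrives. We consider two classes of methods. Both may use randomization, unlimited computation, and unlimited memory of what they have observed.

- A **$D$-query method** evaluates each example $z$ of the current batch at up to $D$ adaptively chosen points. It observes the value and the subdifferential of $\ell(\cdot,z)$ there. The case $b=1$ is allowed.
- A **$D$-sum method** has $b\to\infty$. Before each batch it chooses any map $F$ from examples to $\{-b,\dots,b\}^D$. It observes the sum of $F$ over the batch.

The first class is the usual oracle model. For a linear model, one exact gradient essentially reveals the example, so a lower bound for classification needs a different restriction. The second class provides one. A number with $O(\log b)$ bits can be split into a bounded number of base-$b$ digits. Hence, in fixed dimension, this class contains the fixed-point mini-batch versions of SGD with any steps and averaging, of momentum and accelerated methods, of streaming variance reduction, and of stochastic Newton methods.

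We now describe our method. Let $L$ be the Lipschitz constant of $\ell(\cdot,z)$, and let $\partial\ell(g,z)$ be a measurable choice of subgradient. The ball $B=\{g:\|g\|\le L/\lambda\}$ contains every $g_Q$. Write $\Pi_B$ for the projection onto it. We use a second kernel, defined on iterates:
$$\kappa(g,g')=\exp\big(\lambda^2\langle g,g'\rangle/L^2\big).$$

> **Algorithm 1: Calibrated SGD with voting**
>
> **Input:** number of batches $n$, batch size $b$, constants $\lambda$ and $L$.
>
> **For** $i=1,\dots,n$:
> 1. Let $V_i(g)=\sum_{j<i}\kappa(g,g_j)G_j$.
> 2. Find $g_i\in B$ with $\big\|g_i-\Pi_B(-V_i(g_i)/\lambda)\big\|\le L/(\lambda i)$.
> 3. Draw a fresh batch and set $G_i=\frac1b\sum_{z\in\text{batch}}\partial\ell(g_i,z)+\lambda g_i$.
>
> **Return** $h_T(x)=\operatorname{sgn}\sum_{i=1}^n\operatorname{sgn}g_i(x)$.

With $\kappa\equiv1$, the update is SGD with lazy projection. The kernel reweights each past gradient according to where it was computed.

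Step 2 uses no new data. Its map sends $B\cap\operatorname{span}\{G_j:j<i\}$ into itself and is $2ei$-Lipschitz. By Brouwer's theorem it has a fixed point, so a search over a grid of $i^{O(i)}$ points finds an admissible $g_i$. Our results allow $n$ to grow arbitrarily slowly. For $n=\lceil\sqrt{\log T}\rceil$, all the searches together take $T^{o(1)}$ operations on the Gram matrix of the $G_j$.

## 4 Analyses

**Assumption 1.**

- **(A1)** $\mathcal H$ is separable, $\ell$ is measurable, and $\ell(0,\cdot)$ is bounded. For each $z$, the function $\ell(\cdot,z)$ is convex and $L$-Lipschitz, and it depends on $g$ through finitely many continuous linear functionals.
- **(A2)** In the classification problem, $l(\cdot,y)$ is convex and $M$-Lipschitz, $k$ is measurable with $k(x,x)\le R^2$, and $\{k(x,\cdot):x\in\mathcal X\}$ is totally bounded in $\mathcal H$.

The last condition in (A1) is automatic in $\mathbb R^d$. The kernel conditions in (A2) hold for every continuous kernel on a compact space. Assumption (A2) implies (A1) with $L=MR$.

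In the weak topology, $B$ is compact and metrizable. Under (A2), weak convergence in $B$ implies uniform convergence on $\mathcal X$. Hence $\{g\in B:\operatorname{mar}(g)\le0\}$ is weakly closed.

We first justify the benchmark. Call a method *consistent* if, for every $Q\ll\rho$ and every $x$ with $g_Q(x)\ne0$, its label at $x$ converges in probability to $\operatorname{sgn}g_Q(x)$ when the data follow $Q$. The next statement is of a classical kind (Bahadur, 1960; Arcones, 2006). We prove it in the form we need.

**Proposition 1.**

(a) *Under (A1), every weakly closed $W\subset B$ satisfies $\limsup_T\frac1T\log\mathbb P(\hat g_T\in W)\le-I(W)$. Under (A2), ERM therefore has exponent at least $E_*$.*

(b) *Under (A2), no consistent method has exponent larger than $I(\{g:\operatorname{mar}(g)<0\})$.*

(c) *Under (A2), if $m=\operatorname{mar}(g_\rho)>0$, then $E_*\ge\lambda^2m^2/(2M^2R^4)$.*

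The bounds in (a) and (b) agree unless the monotone function $r\mapsto I(\{\operatorname{mar}\le r\})$ jumps at zero. Apart from that case, $E_*$ is the exponent of ERM and is optimal among consistent methods.

### 4.1 Main Results

**Theorem 1 (Half of the exponent is always attainable).** *Suppose (A1) holds. For every $\rho$, every weakly closed $W\subset B$ and every $\alpha\in(0,1]$, the iterates of Algorithm 1 satisfy*
$$\limsup_{T\to\infty}\frac1T\log\mathbb P\big(\#\{i:g_i\in W\}\ge\alpha n\big)\le-\alpha I(W).\tag{1}$$
*In particular, under (A2),*
$$\limsup_{T\to\infty}\frac1T\log\mathbb E[\mathcal E(h_T)]\le-\frac{E_*}2 .\tag{2}$$
*Both statements remain true if each $G_i-\lambda g_i$ is replaced by a vector of norm at most $L$ within a deterministic distance $\delta_T\to0$ of it.*

**Remark.** By Proposition 1(c), convergence is exponential whenever $g_\rho$ has positive margin. This covers the hinge loss and does not require the Bayes rule of the surrogate risk to lie in $\mathcal H$. Under the assumptions of Nitanda and Suzuki (2019), the margin is positive for all small $\lambda$.

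The next theorem shows that the factor in (2) cannot be improved.

**Theorem 2 (More than half is impossible in logistic regression).** *Consider the logistic loss and the linear kernel on the disc of radius $5$ in $\mathbb R^2$. For every $D\ge1$ and $\xi>0$, there exist $\lambda>0$ and a finite family of finitely supported distributions with the following properties.*

(i) *Each member satisfies $\rho(1|x)=1/(1+e^{-g_*(x)})$ for some $g_*\in\mathcal H$, has $\rho(1|x)\ne1/2$ on its support, and has $0<E_*(\rho)<\infty$.*

(ii) *For every $D$-sum method and all large $T$, some member satisfies*
$$\mathbb E[\mathcal E(h_T)]\ge\exp\Big(-\big(\tfrac12+\xi\big)E_*(\rho)\,T\Big).$$

By (i), these distributions are well specified and satisfy the strong low-noise condition. The method may know the family and may return any classifier.

In the plane, rounding each subgradient coordinate toward zero to a multiple of $L/b$ turns Algorithm 1 into a $2$-sum method. The two theorems therefore match.

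**Corollary 1.** *Consider the setting of Theorem 2 and fix $D\ge2$. The largest $c$ such that, for every $\lambda$, some $D$-sum method has exponent at least $cE_*(\rho)$ for all $\rho$ is $c=1/2$.*

The same constant governs stochastic convex optimization. Let
$$E(\varepsilon)=I(\{g:\|g-g_\rho\|\ge\varepsilon\}).$$
In $\mathbb R^d$, Proposition 1(a) shows that ERM misses $g_\rho$ by $\varepsilon$ or more with exponent at least $E(\varepsilon)$.

**Theorem 3 (Stochastic convex optimization).** *Consider losses satisfying (A1) on $\mathcal H=\mathbb R^d$.*

(i) *There is a $1$-query method whose output $\tilde g_T$ satisfies, for all $\rho$ and $\varepsilon>0$,*
$$\limsup_T\tfrac1T\log\mathbb P(\|\tilde g_T-g_\rho\|\ge2\varepsilon)\le-\tfrac12E(\varepsilon).$$

(ii) *For every $D\ge1$, $C\ge1$ and $\xi>0$, there exist $d$, $\lambda$, $\varepsilon$, a $1$-Lipschitz loss, and a finite family of distributions with $0<E(\varepsilon)<\infty$, such that the following holds. For every $D$-query method and all large $T$, some member satisfies*
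$$\mathbb P(\|\tilde g_T-g_\rho\|\ge C\varepsilon)\ge\exp\big(-(\tfrac12+\xi)E(\varepsilon)T\big).$$

(iii) *For every sequence $D_T\to\infty$, there is a $D_T$-query method such that, for all $\rho$ and $\varepsilon'>\varepsilon>0$,*
$$\limsup_T\tfrac1T\log\mathbb P(\|\tilde g_T-g_\rho\|\ge\varepsilon')\le-E(\varepsilon).$$

Since $C$ is arbitrary in (ii), relaxing the accuracy by a constant factor does not recover the lost half. The lower bounds concern guarantees over all distributions. On a particular distribution, a method may do better.

### 4.2 Proof Idea

Complete proofs are in the Appendix. Write $f'(g;p,z)$ for the one-sided derivative of $f(\cdot,z)$ at $g$ in the direction $p$.

If $g$ minimizes the risk of no distribution close to $\rho$, then one direction is a descent direction at $g$ for all such distributions at once. The next proposition turns this into an exponential moment bound.

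**Proposition 2.** *Suppose (A1) holds, $W\subset B$ is weakly closed, and $0<E<I(W)$. There exist finitely many weakly open subsets $U_r$ of $B$ covering $W$, vectors $p_r\in\mathcal H$, and bounded measurable functions $\Xi_r$ such that*
$$\mathbb E\,e^{\Xi_r(Z)}\le e^{-E},\qquad f'(g;p_r,z)\le\Xi_r(z)\quad\text{for all }g\in U_r\text{ and all }z.$$

We join the $p_r$ into a continuous vector field $p(g)$. Unless an unlikely event occurs, each visit to $W$ decreases $\sum_i\langle p(g_i),G_i\rangle$. Algorithm 1 forces this sum to be $o(n)$ on every data sequence.

**Proposition 3.** *Suppose (A1) holds. For every weakly continuous $\chi:B\to\mathbb R$, there is a deterministic sequence $\epsilon_n\to0$ such that every run of Algorithm 1 satisfies*
$$\Big\|\sum_{i=1}^n\chi(g_i)G_i\Big\|\le\epsilon_nn .$$
*The only property of the $G_i$ that is needed is $\|G_i-\lambda g_i\|\le L$.*

The field $p$ depends on $\rho$ and $W$, but the algorithm does not need to know it. An exponential supermartingale then gives (1). A wrong vote requires half of the iterates to be wrong, which gives (2).

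**Auxiliary results for the lower bounds.** For Theorem 2, we place points $v_1,\dots,v_K$ and $u_1,\dots,u_K$ in the plane. When only $u_j$ is present among the latter, logistic regression labels a test point $x_j$ by comparing the frequencies of $v_j$ and $u_j$. Put
$$s=K^{-3/2},\qquad\mu=K^{-2},$$
and consider the following distributions.

| | $u_j$ | $v_j$ | each $v_i$ with $i\ne j$ |
|---|---|---|---|
| $P_j^+$ | $s$ | $(1-s)/K$ | $(1-s)/K$ |
| $P_j^-$ | $s$ | $\mu$ | $(1-s-\mu)/(K-1)$ |

ERM has exponent about $1/K$ under $P_j^+$ and about $s$ under $P_j^-$.

Suppose that the first half of the stream looks uniform on the $v_i$ and the second half looks like $P_j^-$. Under $P_j^+$, this has exponent about $1/(2K)$, spent on suppressing $v_j$ in the second half. Under $P_j^-$, it has exponent about $s/2$, spent on suppressing $u_j$ in the first half. The shortage of $v_j$ in the first half costs almost nothing, because $D$ sums cannot monitor $K$ counts.

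**Proposition 4.** *Let $K\ge4$, and let $b$ be large enough in terms of $K$ and $D$. Let $N^\circ$ be a vector of counts on $v_1,\dots,v_K$ with total $b$ and entries within $1$ of $b/K$. For every $F$ with values in $\{-b,\dots,b\}^D$, there exist count vectors $N^1,\dots,N^K$ on the same points, each with total $b$ and the same $F$-sum as $N^\circ$, such that*
$$\frac1K\sum_{j=1}^K\mathrm{KL}(N^j/b\,\|\,P_j^-)\le s+\frac{4(3D+1)\log K+4}{K^2}.$$

## 5 Examples

Two examples show why ordinary SGD does not suffice for Theorem 1.

**Last iterate and averaging.** Nitanda and Suzuki (2019) use the steps $\eta_t=2/(\lambda(\gamma+t))$. They return either the last iterate or the average with weights $\alpha_t\propto\gamma+t-1$.

**Proposition 5.** *Let $\mathcal X$ be one point, let $k=1$ and $\rho(1|x)=3/4$, and use the logistic loss. Then $E_*=\log(2/\sqrt3)$ for every $\lambda$. For both outputs above, started at $0$ with any $\gamma$ such that $\eta_1\le1/(1/4+\lambda)$, the exponent tends to zero as $\lambda\to0$.*

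**Voting without calibration.** Let $z$ be a fair bit, let $\lambda=1$, and for $\theta\in\mathbb R^2$ let
$$\ell(\theta,z)=\tfrac12\theta_2^2-z(\theta_1+2\theta_2),$$
with the square continued linearly outside $[-1,1]$. Every minimizer has the form $(q,q)$ with $q=Q(z=1)$. Hence $W=\{\theta\in B:\theta_2-\theta_1\ge e^{-10}\}$ has $I(W)=\infty$.

Run SGD from $0$ with $\eta_t=1/(2\sqrt t)$. Its iterates stay in $[0,1]^2$. Measure time by $\sum_t\eta_t$, and consider the stream that alternates one unit of zeros with eight units of ones. Each run of ones begins with $\theta_1\le e^{-1}+o(1)$. After $r\in[1,8]$ units of that run,
$$\theta_2-\theta_1\ge(1-e^{-1})e^{-r}-e^{-2r}-o(1)>e^{-10}.$$
So, with probability at least $2^{-T}$, a fraction $7/9-o(1)$ of the iterates lies in $W$. Inequality (1) therefore fails for SGD, even if its right side is multiplied by a small positive constant.

## 6 Conclusion

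Among one-pass gradient methods with a bounded number of evaluations per example, the best fraction of the ERM exponent that can be guaranteed is one half. One subgradient per example attains it, and no fixed number of further evaluations improves it.

The results are asymptotic. The lower-order term in Theorem 1 depends on the distribution and is not quantified, and we do not claim that Algorithm 1 is competitive at practical sample sizes. It remains open whether an explicit update can replace the fixed-point step, and what the optimal fraction is with two or more passes.

## References

- M. A. Arcones (2006). Large deviations for M-estimators. *Ann. Inst. Statist. Math.* 58.
- J.-Y. Audibert and A. B. Tsybakov (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* 35.
- R. R. Bahadur (1960). On the asymptotic efficiency of tests and estimates. *Sankhyā* 22.
- D. Bajović, D. Jakovetić and S. Kar (2023). Large deviations rates for stochastic gradient descent with strongly convex functions. *AISTATS*. arXiv:2211.00969.
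- V. Cabannes, F. Bach and A. Rudi (2021). Fast rates for structured prediction. *COLT*.
- V. Cabannes and S. Vigogna (2023). A case of exponential convergence rates for SVM. *AISTATS*.
- T. M. Cover and J. A. Thomas (2006). *Elements of Information Theory*, 2nd ed. Wiley.
- R. Frostig, R. Ge, S. M. Kakade and A. Sidford (2015). Competing with the empirical risk minimizer in a single pass. *COLT*.
- H. Hult, A. Lindhe, P. Nyquist and G.-J. Wu (2025). A weak convergence approach to large deviations for stochastic approximations. arXiv:2502.02529.
- S. M. Kakade and D. P. Foster (2004). Deterministic calibration and Nash equilibrium. *COLT*.
- V. Koltchinskii and O. Beznosova (2005). Exponential convergence rates in classification. *COLT*.
- A. S. Nemirovski and D. B. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- A. Nitanda and T. Suzuki (2019). Stochastic gradient descent with exponential convergence rates of expected classification errors. *AISTATS*. arXiv:1806.05438.
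- L. Pillaud-Vivien, A. Rudi and F. Bach (2018). Exponential convergence of testing error for stochastic gradient methods. *COLT*.
- B. T. Polyak and A. B. Juditsky (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30.
- M. Sion (1958). On general minimax theorems. *Pacific J. Math.* 8.
- B. P. G. van Parys (2026). A stochastic subgradient method with optimal failure exponent. arXiv:2609.37425.
- V. Vovk, I. Nouretdinov, A. Takemura and G. Shafer (2005). Defensive forecasting for linear protocols. *ALT*.
- S. Yashima, A. Nitanda and T. Suzuki (2021). Exponential convergence rates of classification errors on learning with SGD and random features. *AISTATS*.

# Appendix

## A Proof of Propositions 1 and 2

**Proof of Proposition 2.** Fix $g\in W$. The function $p\mapsto f'(g;p,z)$ is convex, positively homogeneous and $2L$-Lipschitz.

Let $\mathcal Q=\{Q:\mathrm{KL}(Q\|\rho)\le E\}$, viewed as a set of densities. It is convex, closed and uniformly integrable, and hence weakly compact in $L^1(\rho)$. Every $Q\in\mathcal Q$ has $g_Q\ne g$, so convexity gives $\mathbb E_Qf'(g;g_Q-g,Z)<0$.

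Sion's (1958) theorem allows a supremum and an infimum to be exchanged for a separately continuous concave–convex function on two convex sets, one of which is compact. Thus
$$\inf_{\|p\|\le1}\max_{Q\in\mathcal Q}\mathbb E_Qf'(g;p,Z)=\max_{Q\in\mathcal Q}\inf_{\|p\|\le1}\mathbb E_Qf'(g;p,Z)<0 .$$
The maximum on the right is attained by upper semicontinuity. So there are $p$ and $c>0$ such that $S=f'(g;p,Z)$ satisfies $\mathbb E_QS\le-c$ on $\mathcal Q$.

For $\tau\ge0$, let $dQ_\tau\propto e^{\tau S}d\rho$. Then
$$\log\mathbb Ee^{\tau S}=\tau\,\mathbb E_{Q_\tau}S-\mathrm{KL}(Q_\tau\|\rho).$$
If $Q_\tau\in\mathcal Q$ for all $\tau$, the right side tends to $-\infty$. Otherwise, by continuity, the divergence equals $E$ at some $\tau>0$, and there the right side is at most $-c\tau-E$. In both cases, after rescaling $p$,
$$\mathbb E\,e^{f'(g;p,Z)}<e^{-E}.$$

For $h>0$ and $g'\in B$, define
$$\Delta_h(g',z)=\frac{\ell(g'+hp,z)-\ell(g',z)}h+\lambda\langle g',p\rangle .$$
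This is bounded by $2L\|p\|$ and decreases to $f'(g';p,z)$ as $h\downarrow0$. Fix $h$ with $\mathbb Ee^{\Delta_h(g,Z)}<e^{-E}$.

By (A1), $\Delta_h(\cdot,z)$ is weakly continuous. Let $U$ be an open ball around $g$ in a metric for the weak topology of $B$, and put $\Xi(z)=\sup_{g'\in U}\Delta_h(g',z)$. This function is measurable because $U$ is separable. It decreases to $\Delta_h(g,z)$ as the radius shrinks. By dominated convergence, $\mathbb Ee^{\Xi(Z)}\le e^{-E}$ for a small radius. Finitely many such sets cover the compact set $W$. ∎

**Proof of Proposition 1.** (a) Take $0<E<I(W)$ and apply Proposition 2. If $\hat g_T\in U_r$, optimality gives
$$0\le\sum_{t=1}^Tf'(\hat g_T;p_r,Z_t)\le\sum_{t=1}^T\Xi_r(Z_t).$$
By Markov's inequality this has probability at most $e^{-TE}$. Sum over $r$ and let $E\uparrow I(W)$.

(b) Let $\mathrm{KL}(Q\|\rho)<\infty$ and $\operatorname{mar}(g_Q)<0$. The set $\{\sigma g_Q<0\}$ has mass $c>0$ under the measure $|2\rho(1|x)-1|\,d\rho_{\mathcal X}$. By consistency and dominated convergence, the event $\Omega_T=\{\mathcal E(h_T)\ge c/2\}$ has probability tending to one when the data follow $Q$. The data processing inequality gives
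$$T\,\mathrm{KL}(Q\|\rho)\ge\mathbb P_Q(\Omega_T)\log\frac1{\mathbb P_\rho(\Omega_T)}-\log2 .$$
So the exponent is at most $\mathrm{KL}(Q\|\rho)$.

(c) Adding the strong convexity inequalities for $Q$ and $\rho$ gives
$$\lambda\|g_Q-g_\rho\|^2\le\int\big(\ell(g_Q,z)-\ell(g_\rho,z)\big)\,d(\rho-Q)\le L\|g_Q-g_\rho\|\,\|Q-\rho\|_1.\tag{3}$$
By Pinsker's inequality,
$$\sup_x|g_Q(x)-g_\rho(x)|\le MR^2\sqrt{2\mathrm{KL}(Q\|\rho)}/\lambda .$$
If $\operatorname{mar}(g_Q)\le0$, the left side is at least $m$. ∎

## B Proof of Theorem 1

**Proof of Proposition 3.** The kernel $\kappa$ is positive semidefinite on $\mathcal H$. Let $\psi$ be a feature map for it, and put
$$S_i=\Big\|\sum_{j<i}\psi(g_j)\otimes G_j\Big\|^2 .$$
Then
$$S_{i+1}=S_i+2\langle V_i(g_i),G_i\rangle+\kappa(g_i,g_i)\|G_i\|^2 .$$
We have $\kappa\le e$ on $B\times B$ and $\|G_i\|\le2L$. Hence $V=V_i(g_i)$ has norm at most $2eLi$.

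Write $G_i=\lambda(g_i-y)$, where $y\in B$ by hypothesis, and let $h=\Pi_B(-V/\lambda)$. The projection inequality $\langle-V/\lambda-h,\,y-h\rangle\le0$ gives
$$\lambda\langle V,h-y\rangle\le\lambda^2\langle h,y-h\rangle\le\lambda^2\|y\|^2/4\le L^2/4 .$$
Step 2 of the algorithm gives $\lambda\langle V,g_i-h\rangle\le2eL^2$. Therefore
$$S_{i+1}-S_i\le(1/2+8e)L^2\le25L^2 .$$
By the Cauchy–Schwarz inequality, for every $u\in\mathcal H$,
$$\Big\|\sum_{i=1}^n\kappa(u,g_i)G_i\Big\|\le5L\sqrt{n\,\kappa(u,u)} .\tag{4}$$

The span of $\{\kappa(u,\cdot):u\in\mathcal H\}$ is an algebra of weakly continuous functions on $B$. It contains the constants and separates points. By the Stone–Weierstrass theorem, for each $\delta>0$ it has an element uniformly within $\delta$ of $\chi$. By (4),
$$\Big\|\sum_i\chi(g_i)G_i\Big\|\le2L\delta n+C_{\chi,\delta}\sqrt n,$$
with a constant that does not depend on the data. Since $\delta$ is arbitrary, the claim follows. ∎

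**Proof of Theorem 1.** We may assume $I(W)>0$. Fix $0<E<I(W)$, and take $(U_r,p_r,\Xi_r)_{r\ge1}$ from Proposition 2. Add $U_0=B\setminus W$, with $p_0=0$ and $\Xi_0=0$.

Let $(\chi_r)_{r\ge0}$ be a weakly continuous partition of unity subordinate to this cover of $B$. Put
$$p(g)=\sum_r\chi_r(g)p_r,\qquad G(g,z)=\partial\ell(g,z)+\lambda g .$$
Whenever $\chi_r(g)>0$, we have $\langle p_r,G(g,z)\rangle\le f'(g;p_r,z)\le\Xi_r(z)$. Hölder's inequality gives, for every $g\in B$,
$$\mathbb E\,e^{\langle p(g),G(g,Z)\rangle}\le\prod_r\big(\mathbb Ee^{\Xi_r(Z)}\big)^{\chi_r(g)}\le e^{-E(1-\chi_0(g))}\le e^{-E\mathbf 1_W(g)} .$$
The iterate $g_i$ is determined by the earlier batches. Conditioning batch by batch, we obtain
$$\mathbb E\exp\Big(b\sum_{i=1}^n\langle p(g_i),G_i\rangle+bE\,\#\{i:g_i\in W\}\Big)\le1.\tag{5}$$
Proposition 3, applied to each $\chi_r$, shows that
$$\sum_i\langle p(g_i),G_i\rangle=\sum_r\Big\langle p_r,\sum_i\chi_r(g_i)G_i\Big\rangle=o(n)$$
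uniformly over the data.

If perturbed gradients are used, (5) holds for the exact gradients and Proposition 3 holds for the perturbed ones. The two sums differ by at most $n\delta_T\max_r\|p_r\|=o(n)$.

Markov's inequality now gives
$$\mathbb P\big(\#\{i:g_i\in W\}\ge\alpha n\big)\le\exp\big(-nb(\alpha E-o(1))\big).$$
Letting $E\uparrow I(W)$ proves (1).

If more than half of the iterates have positive margin, then $\mathcal E(h_T)=0$. In every case $\mathcal E(h_T)\le1$. So (2) follows from (1) with $\alpha=1/2$ and $W=\{g\in B:\operatorname{mar}(g)\le0\}$. ∎

## C Proof of Theorem 2

We use the following inequality here and in Appendix D. Suppose that $P$ gives masses $p>p'>0$ to two atoms, and that $Q$ gives them masses $q$ and $q'$ with $q\le q'+\beta$. Then
$$\mathrm{KL}(Q\|P)\ge(\sqrt p-\sqrt{p'})^2-\frac\beta2\log\frac p{p'}.\tag{6}$$
To see this, let $S$ equal $-\frac12\log(p/p')$ on the first atom, $\frac12\log(p/p')$ on the second, and zero elsewhere. Then $\mathbb E_Pe^S=1-(\sqrt p-\sqrt{p'})^2$, and (6) follows from $\mathrm{KL}(Q\|P)\ge\mathbb E_QS-\log\mathbb E_Pe^S$.

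**Proof of Proposition 4.** Call $w\in\mathbb Z^K$ a *short relation* if
$$\|w\|_\infty\le\sqrt b,\qquad\sum_iw_i=0,\qquad\sum_iw_iF(v_i)=0 .$$
We use the pigeonhole argument of Siegel's lemma. On any set of $3D+2$ coordinates, there are at least $b^{(3D+2)/2}$ vectors with entries in $\{0,\dots,\lfloor\sqrt b\rfloor\}$. Their totals and $F$-sums take $O_D(b^{(3D+1)/2})$ values. For large $b$ two of these vectors collide, so the set supports a nonzero short relation.

Let $\mathcal V$ be the real span of the short relations. Every subspace has a complementary coordinate subspace, so $\mathcal V$ has codimension at most $3D+1$. Let $\Pi$ be the orthogonal projection onto $\mathcal V^\perp$, and let $\pi_j=\Pi_{jj}$. Then $\sum_j\pi_j\le3D+1$.

For each $j$ we define a probability vector $q^j$ on $v_1,\dots,v_K$. If $\pi_j>1/2$, let $q^j$ be uniform. Otherwise, with $\mathbf e_j$ the $j$-th basis vector, put
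$$w=\frac{\mathbf e_j-\Pi\mathbf e_j}{1-\pi_j}\in\mathcal V,\qquad q^j_i=\frac1K-\Big(\frac1K-\mu\Big)w_i .$$
Here $w_j=1$ and $\sum_{i\ne j}w_i^2=\pi_j/(1-\pi_j)\le2\pi_j\le1$. Thus $q^j_j=\mu$, and all entries of $q^j$ are at least $\mu$.

Write $\mathrm{KL}(q^j\|P_j^-)$ as a sum over atoms of the terms $q\log(q/p)-q+p$. Each term is at most $(q-p)^2/p$.

- The atom $u_j$ contributes $s$.
- The atom $v_j$ contributes zero if $\pi_j\le1/2$. Otherwise it contributes at most $(\log K)/K\le2\pi_j(\log K)/K$.
- Each other atom has $0\le p-1/K\le1/(K(K-1))$. Together these atoms contribute at most $4\pi_j/K+3/K^2$ if $\pi_j\le1/2$, and at most $3/K^2$ otherwise.

In both cases,
$$\mathrm{KL}(q^j\|P_j^-)\le s+\frac{4\pi_j\log K}K+\frac3{K^2}.$$

The vector $b(q^j-K^{-1}\mathbf 1)$ lies in $\mathcal V$. Expand it in a basis of short relations, round the coefficients to integers, and add the result to $N^\circ$. This gives an integer vector $N^j$ with the same total and $F$-sum as $N^\circ$, and
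$$\|N^j/b-q^j\|_\infty\le(K\sqrt b+1)/b .$$
For $b$ large in terms of $K$, the entries of $N^j$ are positive and the divergence increases by at most $K^{-2}$. Averaging over $j$ completes the proof. ∎

**Proof of Theorem 2.** We choose $K$ first, then $\lambda$, and finally a noise parameter.

*Step 1: geometry.* Let $\mathbf c(\omega)=(\cos\omega,\sin\omega)$ and $\omega_j=j\pi/(8K)$. Define
$$v_j=4\mathbf c(0)-\mathbf c(\omega_j),\qquad u_j=4\mathbf c(2\omega_j)-\mathbf c(\omega_j),\qquad x_j=(\sin\omega_j,-\cos\omega_j).$$
Fix $j$, and write $\mathbf c=\mathbf c(\omega_j)$ and $A_j=\{v_1,\dots,v_K,u_j\}$. The pair $(\mathbf c,x_j)$ is orthonormal. Direct calculation gives three facts.

- Any two points of $A_j$ have inner product at least $16\cos(\pi/4)-8>0$.
- On $A_j$, the function $\langle\mathbf c,\cdot\rangle$ takes values in $[2,5]$. Its minimum is $4\cos\omega_j-1$, attained exactly at $v_j$ and $u_j$.
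- We have $\langle x_j,v_j\rangle=-\langle x_j,u_j\rangle=4\sin\omega_j>0$.

Let $Q$ be supported on $A_j$, with all labels $+1$ and masses $q(a)$. By the optimality condition, $g_Q$ is a nonzero nonnegative combination of points of $A_j$. Hence it is positive on $A_j$.

To find its sign at $x_j$, let $r\mathbf c$ minimize the regularized risk on the line $\mathbb R\mathbf c$. Then
$$\lambda r=\sum_{a\in A_j}\frac{q(a)\langle\mathbf c,a\rangle}{1+e^{r\langle\mathbf c,a\rangle}}.$$
It follows that $r>0$ and $\lambda r\ge2/(1+e^{5r})$. So $r\to\infty$ as $\lambda\to0$, uniformly in $Q$.

The gradient at $r\mathbf c$ is $-Sx_j$, where
$$S=\sum_{a\in A_j}\frac{q(a)\langle x_j,a\rangle}{1+e^{r\langle\mathbf c,a\rangle}}.$$
Strong convexity gives $S\,g_Q(x_j)\ge\lambda\|g_Q-r\mathbf c\|^2$. Thus $g_Q(x_j)$ has the sign of $S$ whenever $S\ne0$.

The terms of $S$ at $v_j$ and $u_j$ have the same denominator. Every other denominator is larger by a factor tending to infinity. Hence there are numbers $\beta_\lambda\to0$, independent of $Q$ and $j$, such that
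$$\pm\big(q(v_j)-q(u_j)\big)>\beta_\lambda\quad\Longrightarrow\quad\pm g_Q(x_j)>0.\tag{7}$$

*Step 2: the family.* Regard $P_j^\pm$ as distributions with all labels $+1$. Let $w_j^\pm=\mathbf c(\omega_j)\pm x_j/5$. The function $\langle w_j^\pm,\cdot\rangle$ is positive on $A_j$ and has sign $\pm$ at $x_j$.

For $\tau>1$, define $\rho_j^\pm$ as follows. Its feature equals $x_j$ with probability $1/\tau$ and otherwise follows $P_j^\pm$. Its label follows the logistic model with $g_*=\tau\langle w_j^\pm,\cdot\rangle$. The Bayes label is $+1$ on $A_j$ and $\pm1$ at $x_j$. As $\tau\to\infty$,
$$\rho_j^\pm\to P_j^\pm,\qquad\rho_j^\pm\ge(1-o(1))P_j^\pm .\tag{8}$$

Consider the distributions $Q$ on $(A_j\cup\{x_j\})\times\{-1,1\}$ with $\operatorname{mar}(g_Q)\le0$. This set does not depend on $\tau$, and it is compact by (3). It contains any point mass on a wrongly labeled example, so $E_*(\rho_j^\pm)<\infty$.

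The divergence is jointly lower semicontinuous. Together with (6) and (7), this gives
$$\liminf_{\lambda\to0}\ \liminf_{\tau\to\infty}E_*(\rho_j^\pm)\ge E^\pm,\tag{9}$$
where
$$E^+=\big(\sqrt{(1-s)/K}-\sqrt s\big)^2,\qquad E^-=(\sqrt s-\sqrt\mu)^2 .$$

*Step 3: two streams with the same observations.* Fix a $D$-sum method and condition on its random seed. Feed it the counts $N^\circ$ in each of the first $\lfloor n/2\rfloor$ batches. This determines the maps $F$ used on those batches.

Apply Proposition 4 to each of these maps and average over the batches. We obtain one index $j$ whose replacement counts have average divergence from $P_j^-$ at most the bound in that proposition.

Let $N^\bullet$ be a count vector on $A_j$ with total $b$ and entries within $1$ of $bP_j^-$. Define two events.

- In $\Omega^+$, the first $\lfloor n/2\rfloor$ batches have counts $N^\circ$, and the rest have counts $N^\bullet$.
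- In $\Omega^-$, the first $\lfloor n/2\rfloor$ batches have their replacement counts for $j$, and the rest have counts $N^\bullet$.

By induction over the batches, the method observes the same sums on both events. It therefore assigns the same label to $x_j$ on both.

For a distribution $P$ on $K+1$ atoms, a batch has counts $N$ with probability at least $(b+1)^{-(K+1)}e^{-b\,\mathrm{KL}(N/b\|P)}$ (Cover and Thomas, 2006, Theorem 11.1.4). The uniform distribution on the $v_i$ has divergence $-\log(1-s)$ from $P_j^+$. Also $P_j^-\le\frac K{K-1}P_j^+$. Since $b\to\infty$, the event $\Omega^\pm$ has probability at least $e^{-T(c^\pm+o(1))}$ under $P_j^\pm$, uniformly in the seed, where
$$c^+=\frac12\Big(\log\frac1{1-s}+\log\frac K{K-1}\Big),\qquad c^-=\frac12\Big(s+\frac{4(3D+1)\log K+4}{K^2}\Big).$$

*Step 4: conclusion.* As $K\to\infty$, both $c^+/E^+$ and $c^-/E^-$ tend to $1/2$. Fix $K$ so that both ratios are below $1/2+\xi/4$.

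By (8) and (9), we can then fix $\lambda$, and afterwards $\tau$, with the following effect. Every $E_*(\rho_j^\pm)$ is positive, and for large $T$ the event $\Omega^\pm$ has probability at least
$$\exp\big(-(\tfrac12+\tfrac\xi2)E_*(\rho_j^\pm)T\big)$$
under $\rho_j^\pm$. These choices do not depend on the method.

For each seed, the common label at $x_j$ is wrong for one of $\rho_j^+$ and $\rho_j^-$. So one of the $2K$ distributions is selected in this way by a set of seeds of probability at least $1/(2K)$. A wrong label at $x_j$ causes a positive excess error that does not depend on $T$. For large $T$, these constant factors are absorbed by replacing $\xi/2$ with $\xi$. ∎

## D Proof of Theorem 3

**Part (i).** Run Algorithm 1 and return the center of a smallest closed ball containing more than half of the iterates. This is the selection rule of Nemirovski and Yudin (1983).

Suppose that more than half of the iterates are at distance less than $\varepsilon$ from $g_\rho$. Then the selected ball has radius less than $\varepsilon$ and contains one of these iterates. Its center is therefore at distance less than $2\varepsilon$ from $g_\rho$. Now apply (1) with $\alpha=1/2$ and $W=\{g\in B:\|g-g_\rho\|\ge\varepsilon\}$.

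**Part (ii).** Let $\varepsilon=1/(3C)$ and $c=\varepsilon/2$. The examples are symbols $o,v_1,\dots,v_d,u_1,\dots,u_d$, with losses
$$\ell(\theta,o)=(\|\theta\|-1)_+,\qquad\ell(\theta,v_j)=\max\{\ell(\theta,o),\ \theta_j-c\},\qquad\ell(\theta,u_j)=(1-\theta_j)_+ .$$
These are convex and $1$-Lipschitz. For a small $a>0$, put $s=a^2$ and $\lambda=s^2$. Let $\rho_j^+$ give masses $(1-s-a,\,a,\,s)$ to $(o,v_j,u_j)$, and let $\rho_j^-$ give masses $(1-s,\,0,\,s)$.

*The benchmark.* Projection onto the segment $[0,\mathbf e_j]$ increases neither the norm nor any of these three losses. So, for $Q$ supported on $\{o,v_j,u_j\}$, we have $g_Q=r\mathbf e_j$, where $r\in[0,1]$ minimizes
$$q(v_j)(r-c)_++q(u_j)(1-r)+\lambda r^2/2 .$$

If $q(v_j)\ge q(u_j)$, then $r\le c$. This applies to $\rho_j^+$. A deviation of size $\varepsilon=2c$ from its minimizer therefore requires $q(v_j)<q(u_j)$. By (6), as $a\to0$,
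$$E(\varepsilon)\ge(\sqrt a-\sqrt s)^2=(1-o(1))a\qquad\text{for }\rho_j^+ .$$

If $q(v_j)=0$ and $q(u_j)\ge\lambda$, then $r=1$. This applies to $\rho_j^-$. A deviation with finite divergence therefore requires $q(u_j)<s^2$. Hence
$$E(\varepsilon)\ge\mathrm{KL}(\mathrm{Ber}(s^2)\|\mathrm{Ber}(s))=(1-o(1))s\qquad\text{for }\rho_j^- .$$

Both values are finite, as the point masses at $u_j$ and at $o$ respectively show. The two minimizers are at distance at least $1-c>2C\varepsilon$.

*The first half.* Say that a query $\theta$ *probes* $j$ if $\theta_j-c\ge(\|\theta\|-1)_+$. If it does not, the losses of $v_j$ and $o$ agree in a neighborhood of $\theta$. Probing $j$ implies $\theta_j\ge c\max\{1,\|\theta\|\}$, so a query probes at most $c^{-2}$ indices.

Condition on the seed, and feed the method only $o$ in the first $\lfloor n/2\rfloor$ batches. These contain $T_1=(1/2+o(1))T$ examples. Some index $j$ is probed on at most $T_1D/(c^2d)$ of them.

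Under $\rho_j^-$, these observations occur with probability at least $(1-s)^{T_1}$. Under $\rho_j^+$, they occur whenever the examples on which $j$ is probed equal $o$ and the others lie in $\{o,v_j\}$. With $\zeta=(1-s-a)/(1-s)$, this has probability at least
$$(1-s)^{T_1}\,\zeta^{T_1D/(c^2d)} .$$

*The second half.* Continue the run with examples from $\rho_j^-$. For at least one of the two minimizers, the output is at distance $C\varepsilon$ or more from it with probability at least $1/2$. Since $\rho_j^+\ge\zeta\rho_j^-$, drawing these examples from $\rho_j^+$ instead multiplies any probability by at least $\zeta^{T-T_1}$.

As in Appendix C, one of the $2d$ distributions is selected by a set of seeds of probability at least $1/(2d)$. If it is $\rho_j^\pm$, the failure probability is at least $e^{-T(c^\pm+o(1))}$, where
$$c^-=\frac12\log\frac1{1-s},\qquad c^+=c^-+\frac12\Big(1+\frac D{c^2d}\Big)\log\frac1\zeta .$$
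As $a\to0$ and $d\to\infty$, we have $c^-/s\to1/2$ and $c^+/a\to1/2$. Fixing $a$ small and $d$ large proves (ii).

**Part (iii).** Choose a $\delta$-net of $B$ with at most $D_T$ points, where $\delta=\delta_T\to0$. Query every example at every net point $h$. Averaging gives a subgradient $\bar G(h)$ of the regularized empirical risk, with norm at most $2L$.

Return the point $\tilde g_T\in B$ of least norm such that $\langle\bar G(h),\tilde g_T-h\rangle\le0$ for all net points. Such a point exists, because strong convexity gives
$$\langle\bar G(h),\hat g_T-h\rangle\le-\lambda\|\hat g_T-h\|^2 .$$
Take $h$ within $\delta$ of the midpoint of $\hat g_T$ and $\tilde g_T$. Adding the two inequalities gives $\lambda\|\hat g_T-h\|^2\le4L\delta$. So, on every sample,
$$\|\tilde g_T-\hat g_T\|\le2\delta+4\sqrt{L\delta/\lambda}\to0 .$$
Proposition 1(a) completes the proof. ∎

## E Proof of Proposition 5

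We have $g_Q\le0$ exactly when $Q(Y=1)\le1/2$. Thus
$$E_*=\mathrm{KL}(\mathrm{Ber}(1/2)\|\mathrm{Ber}(3/4))=\log(2/\sqrt3).$$

Fix $\epsilon\in(0,1/4)$. Put $A=5/\epsilon$ and $c_A=1/(2+2e^A)$, and let $\lambda<\epsilon c_A/(A+3)$. Let $T_0=\lceil(1-2\epsilon)T\rceil$.

The SGD iterates satisfy $\mathbb E(g_t-g_\rho)^2=O(1/t)$ (Nitanda and Suzuki, 2019, proof of Proposition 3), and $0<g_\rho<\log3$. So, with probability tending to one,
$$g_{T_0}\le2\qquad\text{and}\qquad\sum_{t\le T_0}\alpha_tg_t\le2 .$$
Independently, all labels from time $T_0$ onward equal $-1$ with probability at least $4^{-2\epsilon T-1}$. Assume that both events occur and that $T$ is large.

For the label $-1$, the gradient is $1/(1+e^{-g})+\lambda g$. It is at least $c_A$ when $g\ge-A$. Since $\eta_t\ge1/(\lambda T)$, the iterates decrease below $-A$ within $\epsilon T$ steps. They stay there, because the update map is increasing for large $t$ and does not increase $-A$.

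The last iterate is therefore negative. The weights are increasing, so the iterates below $-A$ carry weight at least $\epsilon-o(1)$. The weighted average is then at most $4-(\epsilon-o(1))A<0$.

Both exponents are thus at most $2\epsilon\log4$. Since $\epsilon$ is arbitrary, they tend to zero with $\lambda$. ∎
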